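# A Short Analysis of Primal-Dual IPMs for Semidefinite Optimization Based on a Finite Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Ghami, Steihaug and Roos proved that a primal-dual method for semidefinite optimization based on a finite kernel function, started at a strictly feasible point near the central path, needs $O(\sqrt n\log n\log\frac n\epsilon)$ iterations with large updates and $O(\sqrt n\log\frac n\epsilon)$ iterations with small updates. We give a short, self-contained proof of these bounds for the same algorithm, parameters and step sizes. The proof shows that, up to an explicit second-order error, the eigenvalues of the scaled iterate take an ordinary gradient step. One scalar Taylor expansion then gives the decrease of the barrier function. Exponential convexity, majorization and derivatives of matrix functions are not needed.

**Keywords.** Interior-point method; semidefinite optimization; finite kernel function; arithmetic-geometric mean inequality.

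**AMS Subject Classification:** 90C22, 90C51

## 1 Introduction

Semidefinite optimization (SDO) deals with the pair of problems

$$(SDP)\qquad \inf_X\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i\ (1\le i\le m),\ X\succeq0\},$$

$$(SDD)\qquad \sup_{y,S}\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.$$

The matrices are real symmetric of order $n$, and $A_1,\dots,A_m$ are linearly independent.

Peng, Roos and Terlaky [9] developed interior-point methods (IPMs) for SDO whose search directions come from self-regular kernel functions. For linear optimization, Bai, El Ghami and Roos [1] showed that one may also use a kernel that stays finite at zero. El Ghami, Steihaug and Roos [6] carried this result over to SDO, and it is their theorem that we reprove. Related analyses for other kernels appear in [5, 12] and, for symmetric cones, in [7].

The earlier proofs known to us follow the scheme of [9]. In [6] it takes the following form. A majorization inequality for singular values and the exponential convexity of the kernel bound the new barrier value by the mean of a primal and a dual term. This mean is differentiated twice as a matrix function. The resulting differential inequality is handled by four step-size lemmas imported from [1]. Finally, one checks that the step stays in the region where the kernel is exponentially convex.

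We replace this chain by a direct estimate of the new eigenvalues (Lemma 5.2). It combines two known ingredients. One is the arithmetic-geometric mean inequality of Bhatia and Kittaneh [3], for which a short proof is included. The other is the use of the sum and the difference of the scaled directions, familiar from analyses of full Newton steps (see [4]). Following the iterates in the scaled space is the viewpoint of Sturm and Zhang [11]. To our knowledge, these ingredients have not been combined in this way to analyze kernel-function methods. Beyond calculus and textbook linear algebra, the proof relies on no outside result.

### 1.1 The central path

A feasible triple $(X,y,S)$ is *strictly feasible* if $X,S\succ0$. We assume that such a triple is available. The central path consists of the strictly feasible triples with $XS=\mu E$ for some $\mu>0$, where $E$ is the identity matrix. The method follows this path approximately while $\mu$ is driven to zero.

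### 1.2 Nesterov-Todd scaling

The scaling matrix of Nesterov and Todd [8] is $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$. It satisfies $PSP=X$, so with $D=P^{1/2}$ we may define

$$V:=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD .$$

Since $V^2=D^{-1}XSD/\mu$, the eigenvalues of $V$ are the positive square roots of those of $XS/\mu$.

We write $\lambda_1(A)\le\dots\le\lambda_n(A)$ for the eigenvalues of a matrix with real spectrum, and $v$ for the vector of eigenvalues of $V$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the Frobenius norm of a matrix. A univariate function acts on a vector componentwise, and on a symmetric matrix through its spectral decomposition.

## 2 Kernel-based search direction

The kernel function of [1, 6] is

$$\psi(t)=\frac{t^2-1}2+\frac{e^{\sigma(1-t)}-1}\sigma,\qquad \sigma\ge1. \tag{1}$$

It defines a barrier function and a proximity measure,

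$$\Psi(V)=\sum_{i=1}^n\psi(v_i),\qquad \delta=\delta(V)=\tfrac12\|\psi'(v)\|.$$

With $\bar A_i=DA_iD/\sqrt\mu$, the scaled search direction is the solution of

$$\mathrm{Tr}(\bar A_iD_X)=0\ \ (1\le i\le m),\qquad \sum_{i=1}^m\Delta y_i\bar A_i+D_S=0,\qquad D_X+D_S=-\psi'(V). \tag{2}$$

Thus $D_S$ and $D_X$ are the orthogonal projections of $-\psi'(V)$ onto the span of the $\bar A_i$ and onto its orthogonal complement. In particular,

$$\|D_X-D_S\|=\|D_X+D_S\|=2\delta. \tag{3}$$

Put $\Delta X=\sqrt\mu\,DD_XD$ and $\Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}$. By (2), a step along $(\Delta X,\Delta y,\Delta S)$ preserves the linear constraints. Figure 1 states the method.

> **Input:** a threshold $\tau\ge1$, an accuracy $\epsilon>0$, an update parameter $\theta\in(0,1)$, the kernel parameter $\sigma$, and a strictly feasible $(X,y,S)$ with $\Psi(V)\le\tau$ for $\mu=\mu_0$.
>
> **while** $n\mu\ge\epsilon$ **do** (outer iteration)
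>
> $\qquad\mu:=(1-\theta)\mu$;
>
> $\qquad$**while** $\Psi(V)\ge\tau$ **do** (inner iteration)
>
> $\qquad\qquad$solve (2) and choose a step size $\alpha$ satisfying (4);
>
> $\qquad\qquad(X,y,S):=(X,y,S)+\alpha(\Delta X,\Delta y,\Delta S)$.

Figure 1: The primal-dual algorithm.

We allow every step size with

$$\frac1{16\sigma\delta}\le\alpha\le\frac1{4\sigma\delta}. \tag{4}$$

The left endpoint is the default step of [6, (46)]. As in the analysis of [6], the threshold is applied to $\Psi$ and steps are taken where $\Psi\ge1$. Thresholds below $1$ are covered in Remark 6.2.

Sections 3 and 4 contain the scalar estimates and the choice of $\sigma$. Section 5, which is the new part of the argument, analyzes one step. Section 6 counts the iterations.

## 3 Properties of the kernel function

We have $\psi(1)=\psi'(1)=0$ and

$$\psi'(t)=t-e^{\sigma(1-t)},\qquad \psi''(t)=1+\sigma e^{\sigma(1-t)}. \tag{5}$$

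Hence, for $t>0$, the function $\psi''$ is decreasing and larger than $1$, and $\psi'(t)/t$ is increasing.

**Lemma 3.1** *The kernel satisfies*

$$\tfrac12(t-1)^2\le\psi(t)\le\tfrac12\psi'(t)^2\qquad(t>0), \tag{6}$$

$$\psi(t)\le\tfrac12\min\{t^2-1,\ (1+\sigma)(t-1)^2\}\qquad(t\ge1). \tag{7}$$

**Proof.** Since $\psi''\ge1$, Taylor expansion at $1$ gives the left inequality in (6). Expansion at $t$ gives the right one:

$$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+\tfrac12(1-t)^2\ge\psi(t)-\tfrac12\psi'(t)^2.$$

On $[1,\infty)$ the second term of (1) is nonpositive and $\psi''\le1+\sigma$, which gives (7). □

## 4 Properties of $\Psi(V)$ and $\delta(V)$

Summing (6) over the eigenvalues of $V$, we get

$$\delta(V)\ge\sqrt{\Psi(V)/2}. \tag{8}$$

An update of $\mu$ multiplies $V$ by $\beta:=1/\sqrt{1-\theta}$. Let $r>1$ be the solution of $\psi(r)=\tau/n$. The next bound is from [2, 6]. For the kernel (1) it follows from a simple concavity argument.

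**Lemma 4.1** *If $\Psi(V)\le\tau$, then $\Psi(\beta V)\le n\psi(\beta r)$.*

**Proof.** Put $\kappa=\beta\psi'(\beta r)/\psi'(r)$ and $f(t)=\psi(\beta t)-\kappa\psi(t)$, so that $f'(r)=0$. As $\psi'(t)/t$ increases, $\kappa\ge\beta^2$. As $\psi''$ is positive and decreasing, $f''(t)=\beta^2\psi''(\beta t)-\kappa\psi''(t)\le0$ for $t>0$. Therefore $f(v_i)\le f(r)$ for every $i$, and summation gives

$$\Psi(\beta V)\le n\psi(\beta r)+\kappa(\Psi(V)-\tau)\le n\psi(\beta r).\qquad\square$$

### 4.1 The choice of $\sigma$

From now on we put $L:=\max\{8,\ n\psi(\beta r)\}$ and require

$$\sigma\ge1+2\log(1+L). \tag{9}$$

The choice made in [6] is equality in (9). Since $L$ depends on $\sigma$, we check that this choice is possible. By (6), $r\le1+\sqrt{2\tau/n}$. Together with (7) and $1-\sqrt{1-\theta}\le\theta$, this gives

$$n\psi(\beta r)\le\frac{\theta n+2\sqrt{2\tau n}+2\tau}{2(1-\theta)},\qquad n\psi(\beta r)\le\frac{(1+\sigma)\big(\theta\sqrt n+\sqrt{2\tau}\big)^2}{2(1-\theta)}. \tag{10}$$

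By the first bound, the right side of (9) is a bounded function of $\sigma\ge1$. It is also continuous and larger than $1$, so equality holds for some $\sigma$.

As in [1, 6], the purpose of (9) is to keep the eigenvalues away from zero.

**Lemma 4.2** *If (9) holds and $\Psi(V)\le L$, then $v_i>\frac5{4\sigma}$ for all $i$.*

**Proof.** We have $\sigma\ge1+2\log9>5$. The function $e^{\sigma/2-3/4}/\sigma$ exceeds $1$ at $\sigma=5$ and increases from there on. So for $0<t\le\frac5{4\sigma}$,

$$\psi(t)>\frac{e^{\sigma-5/4}}\sigma-1\ge e^{(\sigma-1)/2}-1\ge L.$$

On the other hand, $\psi(v_i)\le\Psi(V)\le L$ because $\psi\ge0$. □

## 5 Analysis of the algorithm

The following lemma is the case of the Bhatia-Kittaneh inequality [3] that we need.

**Lemma 5.1** *If $A,B\succ0$, then $\sqrt{\lambda_i(AB)}\le\lambda_i\big(\frac{A+B}2\big)$ for all $i$.*

**Proof.** Let $t>0$ be given by $t^2=\lambda_i(AB)=\lambda_i(A^{1/2}BA^{1/2})$. Diagonalizing $A$ shows that $A+t^2A^{-1}\succeq2tE$. Hence

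$$A+B-2tE\ \succeq\ B-t^2A^{-1}=A^{-1/2}\big(A^{1/2}BA^{1/2}-t^2E\big)A^{-1/2}.$$

By Sylvester's law of inertia, the $i$-th eigenvalue of the right side is zero. The $i$-th eigenvalue of the left side is therefore nonnegative. □

Let $X_+=X+\alpha\Delta X$ and $S_+=S+\alpha\Delta S$, and let $V_+$ be the scaled matrix of this pair for the same $\mu$. We compare its eigenvalues with the result of a gradient step from $v$. Put

$$w:=v-\tfrac\alpha2\psi'(v),\qquad h:=\|w-v\|=\alpha\delta,\qquad w_{\min}:=\min_i w_i .$$

**Lemma 5.2** *Let $\alpha>0$ and $w_{\min}>h$. Then $X_+,S_+\succ0$, and the eigenvalues of $V_+$ can be arranged in a vector $u$ such that*

$$\|u-w\|\le\frac{h^2}{w_{\min}}.$$

**Proof.** Put $W=V-\frac\alpha2\psi'(V)$ and $R=\frac\alpha2(D_X-D_S)$. The eigenvalues of $W$ are the $w_i$, and $\|R\|=h$ by (3). Thus $W\pm R\succ0$. By (2),

$$X_+=\sqrt\mu\,D(W+R)D,\qquad S_+=\sqrt\mu\,D^{-1}(W-R)D^{-1}.$$

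So $X_+,S_+\succ0$, and $X_+S_+/\mu$ is similar to $(W+R)(W-R)$. The eigenvalues of this product are therefore the $u_i^2$. Arrange $u$ in the same order as $w$. Lemma 5.1 then gives $0<u_i\le w_i$ for all $i$. Moreover,

$$\sum_i u_i^2=\mathrm{Tr}\big((W+R)(W-R)\big)=\sum_i w_i^2-h^2.$$

Consequently,

$$\|u-w\|\le\sum_i(w_i-u_i)=\sum_i\frac{w_i^2-u_i^2}{w_i+u_i}\le\frac{h^2}{w_{\min}}.\qquad\square$$

### 5.1 Decrease of the barrier function in a damped step

**Theorem 5.3** *Assume (9), let $1\le\Psi(V)\le L$, and let $\alpha$ satisfy (4). Then the new iterate is strictly feasible and*

$$\Psi(V_+)\le\Psi(V)-\frac\delta{16\sigma}.$$

**Proof.** Condition (4) says that $x:=\sigma h$ lies in $[\frac1{16},\frac14]$. By Lemma 4.2, $w_{\min}\ge\frac5{4\sigma}-h\ge\frac1\sigma>h$. So Lemma 5.2 gives strict feasibility and

$$\|u-w\|\le\sigma h^2,\qquad \|u-v\|\le h+\sigma h^2\le\tfrac54h\le\tfrac5{16\sigma}. \tag{11}$$

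Next we bound $\psi''$. We have $e^{\sigma(1-v_i)}\le1+2\delta$. This is clear if $v_i\ge1$, and otherwise it follows from $e^{\sigma(1-v_i)}=v_i-\psi'(v_i)$. Also $1+\sigma\le2\sigma\delta$, because $\sigma>5$ and $2\delta\ge\sqrt2$ by (8). Hence

$$\psi''(v_i)\le1+\sigma+2\sigma\delta\le4\sigma\delta. \tag{12}$$

By (5) and (11), every $\xi$ between $v_i$ and $u_i$ satisfies $\psi''(\xi)\le e^{5/16}\psi''(v_i)\le6\sigma\delta$.

Now expand each $\psi(u_i)$ at $v_i$ and sum. Using $\|\psi'(v)\|=2\delta$ and (11), we obtain

$$\begin{aligned}
\Psi(V_+)-\Psi(V)&\le\psi'(v)^T(w-v)+\psi'(v)^T(u-w)+3\sigma\delta\,\|u-v\|^2\\
&\le-2\delta h+2\sigma\delta h^2+5\sigma\delta h^2\\
&=-\frac\delta\sigma\,x(2-7x).
\end{aligned} \tag{13}$$

The concave function $x(2-7x)$ equals $\frac{25}{256}$ at $x=\frac1{16}$ and $\frac1{16}$ at $x=\frac14$. It is therefore at least $\frac1{16}$ on the whole interval. □

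**Remark 5.4** A second step size appears in [6, (42)], namely $1/\psi''(t)$, where $t\in(0,1]$ solves $-\psi'(t)=4\delta$. It also satisfies (4), since $\psi''(t)=1+\sigma t+4\sigma\delta$ lies between $4\sigma\delta$ and $6\sigma\delta$.

## 6 Complexity

**Theorem 6.1** *Let $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n\mu_0$, and let $\sigma$ satisfy (9). From a strictly feasible starting point with $\Psi(V)\le\tau$, the algorithm of Figure 1 stops after at most*

$$46\,\sigma\sqrt L\,\left\lceil\frac1\theta\log\frac{n\mu_0}\epsilon\right\rceil \tag{14}$$

*inner iterations in total. Its output is strictly feasible, with duality gap $\mathrm{Tr}(XS)<\epsilon\big(1+\sqrt{2\tau/n}\big)^2$.*

**Proof.** Each outer iteration begins with $\Psi\le\tau$, so $\Psi\le L$ after the update of $\mu$, by Lemma 4.1. By Theorem 5.3, the inner iterations preserve strict feasibility and the bound $\Psi\le L$. By the same theorem and (8), each of them satisfies

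$$\sqrt{\Psi(V)}-\sqrt{\Psi(V_+)}\ \ge\ \frac{\Psi(V)-\Psi(V_+)}{2\sqrt{\Psi(V)}}\ \ge\ \frac1{32\sqrt2\,\sigma}\ >\ \frac1{46\sigma}.$$

An outer iteration thus contains at most $46\sigma\sqrt L$ inner iterations. After $k\ge1$ updates we have $\mu<\mu_0e^{-k\theta}$, which gives (14).

At termination, $n\mu<\epsilon$ and $\sum_i(v_i-1)^2\le2\tau$ by (6). Hence $\mathrm{Tr}(XS)=\mu\|v\|^2<\frac\epsilon n(\sqrt n+\sqrt{2\tau})^2$. □

In the rest of this section we take equality in (9) and use the usual normalization $\mu_0=1$. We also let $\epsilon\le n/2$, so that rounding up costs at most a factor $2$. Then (14) is at most

$$\frac{92\,\sigma\sqrt L}\theta\log\frac n\epsilon. \tag{15}$$

This is the general bound [6, (50)], with $92$ in place of $192$.

### 6.1 Large-update methods

Let $\tau=O(n)$, and let $\theta$ be bounded away from $0$ and $1$. The first bound in (10) gives $L=O(n)$, and so $\sigma=O(\log n)$. By (15), the number of iterations is

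$$O\Big(\sqrt n\,\log n\,\log\frac n\epsilon\Big).$$

### 6.2 Small-update methods

Let $\tau=O(1)$ and $\theta=\Theta(1/\sqrt n)$, with $\theta$ bounded away from $1$. The second bound in (10) gives $L=O(\sigma)$. Then $e^{(\sigma-1)/2}=1+L=O(\sigma)$, which forces $\sigma=O(1)$ and $L=O(1)$. By (15), the number of iterations is

$$O\Big(\sqrt n\,\log\frac n\epsilon\Big).$$

**Remark 6.2** Both orders of magnitude also hold for any fixed $\tau\in(0,1)$, provided that $\delta$ is replaced in (4) by $d=\max\{\delta,1/\sqrt2\}$. This can change the step only when $\Psi(V)<1$. In the proof of Theorem 5.3, put $x=\alpha\sigma d\in[\frac1{16},\frac14]$. Then $\sigma h\le x$, so (11) still holds, and (12) holds with right side $4\sigma d$. Estimate (13) becomes

$$\Psi(V_+)-\Psi(V)\le-2\delta h+7\sigma dh^2=-\frac{\delta^2}{\sigma d}\,x(2-7x)\le-\frac{\sqrt\tau\,\delta}{16\sigma},$$

because $\Psi(V)\ge\tau$ and (8) give $\delta/d\ge\sqrt\tau$. So (14) is only multiplied by $\tau^{-1/2}$.

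## 7 Concluding Remarks

We have recovered the large-update and small-update bounds of [6] with a smaller constant. The matrix part of the step analysis is confined to Lemmas 5.1 and 5.2. The arithmetic-geometric mean inequality shows that the errors $w_i-u_i$ all have the same sign, and a single trace identity then bounds their sum. Lemma 5.2 uses no special property of the kernel (1), so it is also available for the analysis of other kernel functions.
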